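\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zr}{z_{\mathrm{ref}}}

\title{On the Density of 1-Norm Minimizing\\ Reflexive Generalized Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The (vector) 1-norm is minimized over reflexive generalized inverses in order to get sparse ones. We ask how sparse the minimizers actually are. For a real matrix of rank $r$, some minimizer has at most $r^4$ nonzeros, and this order is best possible, although $r^2$ nonzeros suffice for either reflexivity or minimum 1-norm alone. Even a constant-factor approximation can require $\Omega(r^3/\log^2 r)$ nonzeros. A minimizer can be computed in polynomial time for every fixed $r$. For general $r$, it is $\exists\R$-complete to decide whether a 1-norm minimizing generalized inverse can be chosen to be reflexive.
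\end{abstract}

\section{Introduction}

A generalized inverse that is applied to many right-hand sides should have few nonzeros, and its entries should not be large. Minimizing the 1-norm addresses both goals. This was proposed for one-sided inverses in \cite{DKV}, and for relaxations of the Moore-Penrose (M-P) pseudoinverse in \cite{FFL}. Fampa and Lee \cite{FL} took up the case in which the generalized inverse must also have minimum rank. The usual reason that 1-norm minimization gives sparsity is that a linear-optimization problem has a basic optimal solution. Under a rank constraint that reason no longer applies, and we determine how much sparsity survives.

\medskip
\noindent{\bf Notation:} For a matrix $H$, we write $\|H\|_1$, $\|H\|_{\max}$, $\|H\|_F$ and $\|H\|_0$ for the sum of the absolute entries, the largest absolute entry, the Frobenius norm and the number of nonzeros. The submatrix with rows $S$ and columns $T$ is $H[S,T]$. A dot stands for all indices, and $\bar S$ is the complement of $S$. Identity matrices, all-ones matrices and all-ones vectors are $I$, $J$ and $\one$. We use $\oplus$ for block-diagonal sums and $\otimes$ for Kronecker products.

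\subsection{Generalized inverses}

Let $A\in\R^{m\times n}$ have rank $r\geq 1$. Of the four M-P properties \cite{Penrose}, we need two:
\begin{align}
AHA&=A, \tag{P1}\label{P1}\\
HAH&=H. \tag{P2}\label{P2}
\end{align}
A solution $H$ of \ref{P1} is a \emph{generalized inverse}, and it is \emph{reflexive} if it satisfies \ref{P2} as well.

\begin{theorem}[{\cite[Theorem 3.14]{Rohde}}]\label{thm:rohde}
Every generalized inverse of $A$ has rank at least $r$, and the reflexive ones are those of rank exactly $r$.
\end{theorem}

We can write $A=UB^{-1}V^\top$, where $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ have full column rank and $B$ is nonsingular. Cancelling $U$ and $V^\top$, we see that \ref{P1} is equivalent to the $r^2$ linear equations
\begin{equation}\label{eq:core}
V^\top HU=B.
\end{equation}

\subsection{Minimizing the 1-norm}

Let
\[
z(A):=\min\{\|H\|_1 : \text{\ref{P1}}\},\qquad
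\zr(A):=\min\{\|H\|_1 : \text{\ref{P1}}+\text{\ref{P2}}\}.
\]
By a \emph{minimizer} for $A$, we always mean an optimal solution of the second problem. One exists, because the feasible set is closed and nonempty.

In \cite{FL}, reflexive generalized inverses with at most $r^2$ nonzeros are obtained by inverting an $r\times r$ submatrix of $A$. Such a block solution attains $z(A)$ when $r=1$, and when $r=2$ and $A\geq0$. In general, a local search finds one with 1-norm at most $r^2(1+\epsilon)^2z(A)$ (see also \cite[Remark 2.9]{XFLP}). That paper also singles out the matrices with $z(A)=\zr(A)$ as being of special interest.

Sparsity bounds for optimal solutions are known for variants that are linear-optimization problems \cite[Propositions 2.1 and 3.1]{XFLP}. In particular, $z(A)$ is attained with at most $r^2$ nonzeros. Those variants either omit \ref{P2} or linearize it by requiring $AH$ to be symmetric. The latter is also the setting of the recent row-sparsity guarantees of \cite{FL26}. A tension among rank, sparsity and 1-norm has been observed computationally in \cite{FLP,MFL}. For the non-convex problem \ref{P1}$+$\ref{P2} itself, we know of no earlier general bound on the sparsity of a minimizer.

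Let $s(r)$ be the least number such that every real matrix of rank $r$, of whatever size, has a minimizer with at most $s(r)$ nonzeros. The facts above might suggest that $s(r)$ is about $r^2$. Our main result (Theorems \ref{thm:upper} and \ref{thm:dense}) is that
\[
2\left\lfloor \frac{r+1}{4}\right\rfloor^4\;\leq\; s(r)\;\leq\; r^4,
\]
and the lower bound holds even for matrices with $z(A)=\zr(A)$. The construction behind it also settles the complexity of recognizing those matrices (Theorem \ref{thm:etr}). By a different argument, we show that allowing any constant-factor loss in the 1-norm does not bring the number of nonzeros down to $O(r^2)$ (Theorem \ref{thm:approx}).

\section{Sparse minimizers and a construction}

We begin with the upper bound. The set of reflexive generalized inverses is not convex, but scaling the rows of a matrix cannot increase its rank. This leaves enough room to use basic solutions, one side at a time.

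\begin{theorem}\label{thm:upper}
Every matrix of rank $r$ has a minimizer with at most $r^2$ nonzero rows and at most $r^2$ nonzero columns. Hence $s(r)\leq r^4$.
\end{theorem}

\begin{proof}
Let $H$ be a minimizer, and consider
\[
\min\Big\{\sum_{i=1}^n x_i\,\|H[i,\cdot]\|_1 \;:\; V^\top \Diag(x)HU=B,\ x\geq0\Big\}.
\]
This linear-optimization problem has $r^2$ equations, it is bounded below, and $x=\one$ is feasible. So it has an optimal solution $x$ with at most $r^2$ nonzeros. The matrix $\Diag(x)H$ satisfies \eqref{eq:core}, has rank at most $r$, and has 1-norm at most $\|H\|_1$. By Theorem \ref{thm:rohde}, it is a minimizer. Now we scale its columns in the same way, which preserves its zero rows.
\end{proof}

This yields an exact algorithm for every fixed rank, with no sign condition on $A$.

\begin{corollary}\label{cor:fixed}
For fixed $r$, a minimizer for a rational matrix of rank $r$ can be computed in polynomial time, with its entries given as real algebraic numbers.
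\end{corollary}

\begin{proof}
We find rational $U,V,B$ by Gaussian elimination, and we enumerate the polynomially many choices of at most $r^2$ rows and $r^2$ columns of $H$. For each choice, we minimize $\|H\|_1$ subject to \eqref{eq:core} and the vanishing of all minors of order $r+1$. The optimal set is defined by a first-order formula whose numbers of variables and polynomials, and whose degrees, are bounded in terms of $r$. So quantifier elimination and sampling (see \cite{BPR}) find a point of it, or show that it is empty, in time polynomial in the bit length of the data. It remains to compare the optimal values, which are algebraic numbers of bounded degree.
\end{proof}

For lower bounds, we need matrices for which we can identify all global minimizers. The following construction turns a rank-constrained feasibility problem into such a matrix. The matrix $C$ is allowed to be singular, so the rank $t$ that we impose can be much smaller than $r$. A large diagonal block takes up the rest of the rank.

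\begin{theorem}\label{thm:embed}
Let $P,Q,C$ be rational matrices with $\one\in\range(P)$, $\one\in\range(Q)$ and $t:=\rank(C)\geq1$. Let
\[
\mathcal{P}:=\{X : X\geq0,\ P^\top XQ=C\},\qquad
\mathcal{F}:=\{X\in\mathcal{P} : \rank(X)=t\},
\]
and suppose that $\mathcal{P}\neq\emptyset$. For every integer $r>\max\{\rank(P),\rank(Q)\}$, there are a rational matrix $A$ of rank $r$ and a rational $\mu>0$ such that
\[
\{H : \text{\ref{P1}}+\text{\ref{P2}},\ \|H\|_1=z(A)\}\;=\;\{X\oplus\mu I_{r-t} : X\in\mathcal{F}\}.
\]
They can be computed in time polynomial in $r$ and the size of the data. In particular, $z(A)=\zr(A)$ if and only if $\mathcal{F}\neq\emptyset$, and then the displayed set is the set of minimizers.
\end{theorem}

\begin{proof}
Fix a rational $X_0\in\mathcal{P}$, and let $d:=r-t$ and $\gamma:=\one^\top X_0\one$. We have $\gamma>0$, because $X_0\geq 0$ and $C\neq0$. The equation $P^\top XQ=C$ says that $p^\top Xq=p^\top X_0q$ for all $p\in\range(P)$ and $q\in\range(Q)$. This bilinear form has rank $t$, and $\one$ is in neither its left kernel nor its right kernel.

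Choose complements of these kernels, in $\range(P)$ and $\range(Q)$, that contain $\one$. Let the columns of $P_1$ and $Q_1$ be bases of the complements, normalized so that $P_1^\top X_0Q_1=I_t$. The left kernel has dimension at most $d-1$, so it is the range of a $d$-column matrix $P_2$ with $P_2\one=0$: take a basis, the negative of its sum, and zero columns. Choose $Q_2$ in the same way for the right kernel. Then $P^\top XQ=C$ is equivalent to
\begin{equation}\label{eq:normal}
(P_1\ P_2)^\top X\,(Q_1\ Q_2)=I_t\oplus0.
\end{equation}
Let $\mu:=1+d\gamma\|P_2\|_{\max}\|Q_2\|_{\max}$, and define $A:=UB^{-1}V^\top$ by
\[
V:=\begin{pmatrix}P_1&P_2\\0&I_d\end{pmatrix},\qquad
U:=\begin{pmatrix}Q_1&Q_2\\0&I_d\end{pmatrix},\qquad
B:=I_t\oplus\mu I_d .
\]
Both $U$ and $V$ have full column rank $r$. The construction uses only linear optimization and Gaussian elimination.

First, we calculate $z(A)$. The matrix $H_0:=X_0\oplus\mu I_d$ satisfies \eqref{eq:core}. Let $H$ be any generalized inverse, partitioned like $H_0$, with diagonal blocks $X$ and $Y$. The vectors $\binom{\one}{0}$ and $\binom{0}{\one}$, of the appropriate sizes, lie in $\range(V)$ and in $\range(U)$. So $V^\top(H-H_0)U=0$ gives
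\[
\one^\top X\one=\gamma,\qquad \one^\top Y\one=\mu d.
\]
Therefore $z(A)=\gamma+\mu d=\|H_0\|_1$, and $H$ attains this value if and only if $H=X\oplus Y$ with $X,Y\geq0$.

Next, suppose that $H=X\oplus Y$ attains $z(A)$ and is reflexive. Equation \eqref{eq:core} reads
\begin{equation}\label{eq:blocks}
(P_1\ P_2)^\top X\,(Q_1\ Q_2)=I_t\oplus(\mu I_d-Y).
\end{equation}
Because $\|X\|_1=\gamma$, each entry of $\mu I_d-Y=P_2^\top XQ_2$ has absolute value less than $\mu/d$. So $Y$ is strictly diagonally dominant, and hence nonsingular. Theorem \ref{thm:rohde} now gives $\rank(X)=r-d=t$. The left-hand side of \eqref{eq:blocks} then has rank at most $t$, which forces $Y=\mu I_d$. So \eqref{eq:normal} holds, and $X\in\mathcal{F}$.

Conversely, for $X\in\mathcal{F}$, the matrix $X\oplus\mu I_d$ satisfies \eqref{eq:core}, has rank $r$, and has 1-norm $\gamma+\mu d$.
\end{proof}

\section{Exact minimizers}

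\subsection{Density}

We now show that the order $r^4$ in Theorem \ref{thm:upper} cannot be lowered. We start from a matrix $G$, part of the slack matrix of a cube, whose rows are determined within its row space, up to scaling, by their zeros. Then we replace each entry of $G$ with a large constant block. Because the rank is prescribed, few linear conditions are needed to determine the result.

\begin{theorem}\label{thm:dense}
For every $r\geq3$, there is a rational matrix $A$ of rank $r$ with $z(A)=\zr(A)$ that has a unique minimizer $H$, and
\[
\|H\|_0\;\geq\;2\left\lfloor \frac{r+1}{4}\right\rfloor^4 .
\]
\end{theorem}

\begin{proof}
Let $k:=\lfloor (r+1)/4\rfloor$, and let
\[
G:=\begin{pmatrix}I_k&J_k-I_k\\ J_k-I_k&I_k\end{pmatrix},\qquad X_0:=G\otimes J_k .
\]
Each row of $G$ has $k$ ones, so $\|X_0\|_0=2k^4$. We index the rows and columns of $X_0$ by pairs $(a,i)$, with $1\leq a\leq2k$ and $1\leq i\leq k$. We call $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$ the two \emph{halves}. Let
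\[
E:=I_{2k}\otimes\one_k,\qquad F:=I_2\otimes\one_k\otimes I_k .
\]
Column $a$ of $E$ is the indicator vector of the \emph{group} $\{(a,i):1\leq i\leq k\}$. Column $(h,i)$ of $F$ is the indicator vector of $\{(a,i): a\text{ in half }h\}$.

We apply Theorem \ref{thm:embed} with $P:=Q:=(E\ F)$ and $C:=P^\top X_0P$. Clearly $\one\in\range(P)$. For each half, the corresponding columns of $E$ and of $F$ have the same sum, so $\rank(P)\leq4k-2<r$. The matrix $C$ contains $E^\top X_0E=k^2G$, and $\rank(X_0)=\rank(G)$. Hence $t=\rank(G)$ and $X_0\in\mathcal{F}$. It suffices to show that $\mathcal{F}$ has no other element. So let $X\in\mathcal{F}$.

\smallskip
\noindent{\bf Claim 1:} Row $(a,i)$ of $XE$ equals $x_{ai}\,G[a,\cdot]$, for some scalar $x_{ai}$.

We have $E^\top(XE)=k^2G$ and $XE\geq0$, so row $(a,i)$ of $XE$ vanishes wherever $G[a,\cdot]$ does. The row space of $XE$ contains that of $G$ and has dimension at most $t$, so the two are equal. For every $w$ in the row space of $G$, the sum $w_b+w_{b+k}$ does not depend on $b\in\{1,\dots,k\}$. Finally, $G[a,\cdot]$ has one 0 and one 1 in each pair of positions $\{b,b+k\}$. The claim follows.

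\smallskip
\noindent{\bf Claim 2:} $XE=X_0E$ and $E^\top X=E^\top X_0$.

By Claim 1, row $(h,i)$ of the equation $F^\top XE=F^\top X_0E$ is
\[
\sum_{a\text{ in half }h}x_{ai}\,G[a,\cdot]\;=\sum_{a\text{ in half }h}k\,G[a,\cdot].
\]
The rows of $G$ in one half are linearly independent, because they contain an identity block. So every $x_{ai}$ equals $k$, and $XE=X_0E$. Because $P=Q$ and $C$ is symmetric, we also have $X^\top\in\mathcal{F}$, which gives the second equation.

\smallskip
Now $\rank(XE)=t=\rank(X)$, so $\range(X)=\range(XE)=\range(X_0E)$. Therefore each column of $X$ is constant on each group, as is each column of $X_0$. By Claim 2, their group sums agree. We conclude that $X=X_0$.
\end{proof}

These matrices are highly structured, but the density of their minimizers persists under perturbation.

\begin{corollary}
For $r\geq 3$, there is a nonempty relatively open set of rank-$r$ matrices on which every minimizer has at least $2\lfloor (r+1)/4\rfloor^4$ nonzeros.
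\end{corollary}

\begin{proof}
Take $A$ and $H$ from Theorem \ref{thm:dense}, and let $H=RL^\top$ be a rank factorization. By \ref{P2}, $L^\top AR=I_r$. Let $A_j\to A$, with $\rank(A_j)=r$. For large $j$, the matrix $L^\top A_jR$ is nonsingular, and substituting a rank factorization of $A_j$ shows that $R(L^\top A_jR)^{-1}L^\top$ is a reflexive generalized inverse of $A_j$. These matrices converge to $H$, so $\limsup \zr(A_j)\leq\zr(A)$. Hence any sequence of minimizers $H_j$ for $A_j$ is bounded, and each of its limit points is a minimizer for $A$. So $H_j\to H$, and the support of $H_j$ eventually contains that of $H$.
\end{proof}

\subsection{Complexity}

The equality $z(A)=\zr(A)$ can fail already in rank 2. For example, let $A:=3I_3-J_3$. Every generalized inverse $H$ satisfies $2=\trace(AH)\leq2\|H\|_1$, with equality only if $H$ is diagonal. The three matrices $A[\cdot,i]A[i,\cdot]$ are linearly independent, so $\frac13I_3$ is the only diagonal generalized inverse. It has 1-norm 1 and rank 3, and therefore $z(A)<\zr(A)$.

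Next, we classify the problem of deciding whether equality holds. The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of polynomial systems over $\R$. It contains NP. Other rank-constrained problems are known to be complete for it \cite{BFS,Shitov}. We use the following result.

\begin{theorem}[{\cite[Theorem 7]{AAM}}]\label{thm:inv}
It is $\exists\R$-complete to decide whether a system of equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=1$ has a solution $x\in[\frac12,2]^p$.
\end{theorem}

\begin{theorem}\label{thm:etr}
Deciding whether a rational matrix $A$ has $z(A)=\zr(A)$ is $\exists\R$-complete. Moreover, there is a rational matrix whose unique minimizer has an irrational entry.
\end{theorem}

\begin{proof}
Membership is clear: we compute $z(A)$ by linear optimization, and then we ask whether some $H$ satisfies \ref{P1}, \ref{P2} and $\|H\|_1\leq z(A)$.

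For hardness, take a system as in Theorem \ref{thm:inv}. We add variables $y\in\R^p$ and the equations $(1+x_a)y_a=1$. Then we replace each equation $x_ax_b=1$ with the equivalent equation $y_a+y_b=1$. Now the whole system, including the bounds on $x$, can be written as a list of inequalities
\[
\beta+\ell(x)\,\ell'(y)\geq0,
\]
where $\beta$ is a constant and $\ell,\ell'$ are affine functions. We record each inequality as a triple $(\beta,\ell,\ell')$, and we append the following triples, whose inequalities always hold:
\begin{itemize}
\item[(i)] for each $a$, four consecutive triples $(0,\pm x_a,0)$ and four consecutive triples $(0,0,\pm y_a)$, both with signs $+,-,+,-$;
\item[(ii)] three copies of $(0,0,0)$, and one of $(0,1,1)$;
\item[(iii)] triples $(0,\ell,0)$ and $(0,0,\ell')$, chosen so that the linear parts of all the $\ell$ sum to zero, and likewise for the $\ell'$.
\end{itemize}
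Number the triples by $c=1,\dots,N$, and write $\ell_c(x)=\lambda_c+(\Lambda x)_c$ and $\ell'_c(y)=\lambda'_c+(\Lambda' y)_c$. Choose a rational $M>0$, of polynomial size, with $M\geq|\beta_c+\ell_c(x)\ell'_{c'}(y)|$ for all $c,c'$ and all $x,y\in[0,2]^p$. Let $R_0,L_0\in\R^{N\times4}$ have rows
\[
R_0[c,\cdot]:=(Mc^2+\beta_c,\,-2Mc,\,M,\,\lambda_c),\qquad
L_0[c,\cdot]:=(1,\,c,\,c^2,\,\lambda'_c).
\]
Let the columns of $P$ and $Q$ be rational bases of $\ker(\Lambda^\top)$ and $\ker(\Lambda'^\top)$, and let $C:=P^\top R_0L_0^\top Q$. Define $\mathcal{P}$ and $\mathcal{F}$ as in Theorem \ref{thm:embed}.

By (iii), $\one$ lies in $\range(P)$ and in $\range(Q)$. The four unit vectors indexed by (ii) lie in both ranges too, and the corresponding rows of $R_0$, and of $L_0$, are linearly independent. So $P^\top R_0$ and $Q^\top L_0$ have rank 4, and $\rank(C)=4$.

If $X=RL^\top$ is a rank factorization of a rank-4 solution of $P^\top XQ=C$, then $(P^\top R)(Q^\top L)^\top$ is a rank factorization of $C$. After a change of basis of $\R^4$, we therefore have $P^\top R=P^\top R_0$ and $Q^\top L=Q^\top L_0$. So the rank-4 solutions are exactly the matrices
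\[
X=(R_0+\Lambda\Xi)(L_0+\Lambda'\Theta)^\top,\qquad \Xi,\Theta\in\R^{p\times4}.
\]

Suppose that such an $X$ is nonnegative. At the index $c$ of a triple $(0,\pm x_a,0)$ from (i), we have $X_{cc}=\pm g(c)$, where $g(c):=\Xi_{a1}+\Xi_{a2}c+\Xi_{a3}c^2$. Let $c$ be the first of these four indices. Because $g$ has degree at most two,
\[
g(c)-3g(c+1)+3g(c+2)-g(c+3)=0.
\]
All four terms are nonnegative, so they vanish, and $g$ is the zero polynomial. The same argument applies to the triples $(0,0,\pm y_a)$ and the polynomial $M(\Theta_{a1}c^2-2\Theta_{a2}c+\Theta_{a3})$. So only the last columns of $\Xi$ and $\Theta$ can be nonzero. Calling them $x$ and $y$, we obtain
\begin{equation}\label{eq:entries}
X_{cc'}=M(c-c')^2+\beta_c+\ell_c(x)\,\ell'_{c'}(y).
\end{equation}
Nonnegativity of the diagonal says that $(x,y)$ solves our system. Conversely, every solution has $x,y\in[0,2]^p$, so \eqref{eq:entries} defines a nonnegative matrix, by the choice of $M$. Thus $\mathcal{F}$ is the image of the solution set under \eqref{eq:entries}.

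We test whether $\mathcal{P}=\emptyset$ by linear optimization. If so, the system has no solution, and we output $3I_3-J_3$. Otherwise, we output the matrix of Theorem \ref{thm:embed}, with $r:=N+1$. In both cases, the system is solvable if and only if $z(A)=\zr(A)$.

Finally, the system $x_1=1$, $x_1+x_2=x_3$, $x_2x_3=1$ has exactly one solution in $[\frac12,2]^3$, and it has $x_2=(\sqrt5-1)/2$. The corresponding $A$ has a unique minimizer, and $x_2-\frac12$ is one of its diagonal entries.
\end{proof}

In particular, minimizing the 1-norm subject to \ref{P1}$+$\ref{P2} is NP-hard, and the algebraic numbers in Corollary \ref{cor:fixed} cannot be avoided.

\section{Approximate minimizers}

We might hope to recover $O(r^2)$ nonzeros by giving up a constant factor in the 1-norm. In this section, we show that this is impossible, even if we also let the rank grow by half. We use the theorem of Kashin, Garnaev and Gluskin on subspaces whose vectors are all spread out.

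\begin{theorem}[{\cite{Kashin,GG}; see \cite[Chapter 10]{FR}}]\label{thm:kgg}
There is a constant $\kappa$ such that, for all $1\leq f<n$, some subspace $\mathcal{K}\subseteq\R^n$ of codimension at most $f$ satisfies
\[
\|x\|_2\leq\kappa\sqrt{\frac{\log(en/f)}{f}}\;\|x\|_1\qquad\text{for all }x\in\mathcal{K}.
\]
\end{theorem}

\begin{theorem}\label{thm:approx}
There is a constant $c>0$ such that, for every $r\geq10$, some positive-semidefinite matrix $A$ of rank $r$ has the following property. For every $\alpha\geq1$, every generalized inverse $H$ of $A$ with $\rank(H)\leq3r/2$ and $\|H\|_1\leq\alpha\,\zr(A)$ satisfies
\[
\|H\|_0\;\geq\;\frac{c\,r^3}{\alpha^4\log^2r}.
\]
\end{theorem}

\begin{proof}
Let $f:=\lfloor r/10\rfloor$, $t:=r-f$ and $n:=tr$. Let $E:=I_t\otimes\one_r$, so that the columns of $E$ are the indicator vectors of $t$ groups of size $r$. Let $\Pi:=EE^\top/r$ be the orthogonal projector onto $\range(E)$, and take $\mathcal{K}$ from Theorem \ref{thm:kgg}. Choose $Z\in\R^{n\times f}$ of rank $f$ with
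\[
(I-\Pi)\mathcal{K}^\perp\subseteq\range(Z)\subseteq\ker(E^\top).
\]
If $Z^\top x=0$, then $(I-\Pi)x\in\mathcal{K}$. For all $x$, we have $\|(I-\Pi)x\|_1\leq2\|x\|_1$ and $\|\Pi x\|_2\leq\|x\|_1/\sqrt r$. Therefore
\begin{equation}\label{eq:spread}
Z^\top x=0\ \Longrightarrow\ \|x\|_2\leq\eta\|x\|_1,\qquad\text{where }\ \eta:=2\kappa\sqrt{\frac{\log(en/f)}{f}}+\frac1{\sqrt r}.
\end{equation}
Note that $\eta^2=O((\log r)/r)$.

The matrix $U:=(E\ Z)$ has full column rank $r$. So there is a $W\in\R^{n\times f}$, with at most $r$ nonzero rows, such that $E^\top W=0$ and $Z^\top W=I_f$. Let
\[
\delta:=1/\|WW^\top\|_1,\qquad B:=I_t\oplus\delta I_f,\qquad A:=UB^{-1}U^\top .
\]
The matrix $H_0:=EE^\top/r^2+\delta WW^\top$ satisfies $U^\top H_0U=B$ and has rank at most $r$. Hence $\zr(A)\leq\|H_0\|_1\leq t+1\leq 2t$.

Now let $H$ be as in the statement, and put $N:=\|H\|_0$ and $\rho:=\rank(H)$. Because $A$ is symmetric, $H^\top$ satisfies the same hypotheses as $H$.

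\smallskip
\noindent{\bf Claim 1:} After possibly transposing $H$, there is a set $S$ of at most $\sqrt{\rho N}$ rows such that $\rank(H[\bar S,\cdot])\leq5t/6$.

We find a zero block by a counting argument familiar from communication complexity (cf.\ \cite{GL}). Let $S$ be the set of rows having more than $\sqrt{N/\rho}$ nonzeros, so that $|S|\leq\sqrt{\rho N}$. The other rows are spanned by at most $\rho$ of them. So their nonzeros lie in a set $T$ of at most $\sqrt{\rho N}$ columns. Because $H[\bar S,\bar T]=0$, we have
\[
\rho\;\geq\;\rank(H[\bar S,T])+\rank(H[S,\bar T])\;=\;\rank(H[\bar S,\cdot])+\rank(H[\cdot,\bar T]).
\]
One of the two terms is at most $3r/4\leq5t/6$, which proves the claim.

\smallskip
\noindent{\bf Claim 2:} If $\rank(H[\bar S,\cdot])\leq5t/6$, then $|S|\geq t/\big(288\,(48\alpha\eta)^2\big)$.

Let $X:=HE$. From $U^\top HU=B$ we get $E^\top X=I_t$ and $Z^\top X=0$. Also $\|X\|_1\leq\|H\|_1\leq2\alpha t$. Let $X'$ be obtained from $X$ by zeroing the rows outside $S$, and let $K:=E^\top X'$. Then $I_t-K=E^\top(X-X')$ has rank at most $5t/6$.

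Let $\Gamma$ be the set of $a\in\{1,\dots,t\}$ such that group $a$ contains at most $24|S|/t$ elements of $S$ and $\|X[\cdot,a]\|_1\leq48\alpha$. Each of these conditions fails for at most $t/24$ indices, so $|\Gamma|\geq11t/12$. Thus $I-K[\Gamma,\Gamma]$ has nullity at least $t/12$. The matrix $K[\Gamma,\Gamma]$ acts as the identity on this null space, so
\[
\|K[\Gamma,\Gamma]\|_F^2\geq t/12 .
\]
On the other hand, $K_{ab}$ is the sum of the entries of $X[\cdot,b]$ over the elements of $S$ in group $a$. For $b\in\Gamma$, the Cauchy-Schwarz inequality and \eqref{eq:spread} give
\[
\sum_{a\in\Gamma}K_{ab}^2\;\leq\;\frac{24|S|}{t}\,\|X[\cdot,b]\|_2^2\;\leq\;\frac{24|S|}{t}\,(48\alpha\eta)^2 .
\]
Summing over $b\in\Gamma$, we obtain $t/12\leq24|S|(48\alpha\eta)^2$, as claimed.

\smallskip
Together, the claims give $\sqrt{\rho N}=\Omega\big(r^2/(\alpha^2\log r)\big)$, with an absolute implied constant. The result follows from $\rho\leq3r/2$.
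\end{proof}

For these matrices, the exponent 3 is correct. Indeed, $E^\top HE=I_t$ implies that $z(A)\geq t$. So $H_0$ is within a factor $1+1/t$ of optimal, and it has at most $tr^2+r^2\leq r^3$ nonzeros.

Theorem \ref{thm:approx} limits every method that is as sparse as the block construction, whatever its running time and whatever the shape of its support.

\begin{corollary}\label{cor:budget}
There are matrices $A$ of rank $r$ for which every reflexive generalized inverse with $O(r^2)$ nonzeros has 1-norm $\Omega(r^{1/4}/\sqrt{\log r})\,\zr(A)$.
\end{corollary}

In the other direction, the factor $r^2$ of \cite{FL} can be reduced to $r$, with the same bound on the number of nonzeros, if we do not insist on a block. We apply the argument of \cite{FL} on one side only, much as in \cite[Theorem 3.7]{XFLP}, and we optimize over the other side.

\begin{proposition}\label{prop:oneside}
Let $\epsilon\geq 0$, and let $A[S,T]$ be a nonsingular $r\times r$ submatrix of $A$ such that no exchange of one row increases its absolute determinant by a factor greater than $1+\epsilon$. Let $H$ be a basic optimal solution of the linear-optimization formulation of
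\[
\min\{\|H\|_1 : \text{\ref{P1}},\ H[\cdot,\bar S]=0\}.
\]
Then $H$ is reflexive, $\|H\|_0\leq r^2$, and $\|H\|_1\leq r(1+\epsilon)\,z(A)$.
\end{proposition}

\begin{proof}
Let $W:=A[\cdot,T]A[S,T]^{-1}$. Then $A=WA[S,\cdot]$, and $\|W\|_{\max}\leq1+\epsilon$ by Cramer's rule. Let $H^*$ attain $z(A)$, and let $H'$ have $H^*W$ in the columns $S$ and zeros elsewhere. Then $H'A=H^*A$, so $H'$ is feasible, and $\|H'\|_1\leq r(1+\epsilon)\|H^*\|_1$. Every feasible matrix has at most $r$ nonzero columns, so it is reflexive. By \eqref{eq:core}, a basic solution has at most $r^2$ nonzeros.
\end{proof}

For rational $A$ and fixed $\epsilon>0$, such a submatrix can be found in polynomial time \cite[Theorem 10]{FL}, and so can $H$.

\section{Remarks}

We have determined the order of $s(r)$, but our bounds on $s(r)/r^4$ are asymptotically $1/128$ and $1$. What is the right constant?

For constant-factor approximation, the worst-case number of nonzeros lies between $\Omega(r^3/\log^2r)$ and $r^4$, and we do not know the exponent. Likewise, with a budget of $r^2$ nonzeros, Corollary \ref{cor:budget} and Proposition \ref{prop:oneside} place the best approximation factor between roughly $r^{1/4}$ and $r$.

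Finally, the rank of our irrational example is not small. What is the least rank for which a rational matrix can fail to have a rational minimizer?

\end{document}
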